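\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Critical Block Length for Universal\\
Successive Refinement of Individual Sequences}
\author{Claude}
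\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav recently compared universal successive-refinement codes for an
individual sequence of length $n$ with codes that are told the sequence's
empirical distribution of $\ell$-blocks. We determine how large $\ell$ may be
before every universal code falls short of this benchmark, and by how much it
then falls short. We assume finite alphabets, a fixed number $r$ of stages,
and additive distortion measures under which every source letter has a
zero-distortion reproduction. There are three results. First, for
$\ell\sim(\log n)/\kappa$, we give a single-letter characterization of the
asymptotically attainable vectors of worst-case excess rates. The converse
binds every code, and is matched by one random-coding ensemble that depends on
neither $\ell$ nor the distortion measures. Second, for Hamming distortion on
$K$ letters with levels $1-1/K>D_1\ge\dots\ge D_r>0$, the critical block length
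is $\log n/\log[K(1-D_r)]$. Beyond it, the least excess cumulative rate at
stage $k$ is the binary divergence between $D_k$ and $1-2^\kappa/K$ if $D_k$ is
the smaller of the two, and zero otherwise. All stages attain these values
together. Third, piecewise memoryless-type sequences are the worst case for one
stage, but not for two. In a family of two-stage examples, they overstate the
critical block length by a factor approaching at least two.
\end{abstract}

\section{Introduction}

A successive-refinement code describes a sequence $\bx$ of length $n$ in $r$
stages, so that the first $k$ messages yield a reproduction within distortion
$D_k$. When $\bx$ is an individual sequence, optimality has to be measured
against a benchmark. Merhav \cite{source} uses the rate region $\cR_\ell(\bx)$
of codes designed for the $\ell$-block type of $\bx$. Such codes know which
blocks of length $\ell$ occur in $\bx$ and how often, but not their order. He
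proposes a Lempel--Ziv (LZ) random-coding scheme to reach this region without
knowing the type, and takes $\ell\approx\frac14\log n/\log K_*$, where $K_*$
is the size of the largest alphabet involved.

Longer blocks expose more of the structure of $\bx$, so a result of this kind
is stronger when $\ell$ is larger. We ask how far $\ell$ can be pushed by any
code at all. Throughout, the alphabets are finite, $r$ is fixed, and the
distortion measures are additive and give each source letter a zero-distortion
reproduction. The measures may differ from stage to stage. Write
$\ell\sim(\log n)/\kappa$.

Our first result answers the question to first order in $n$. We define a
single-letter set $\cP(\kappa)\subset\mathbb R^r$, the \emph{price region}.
Universal codes can come within $\Delta+o(1)$ of every point of
$\cR_\ell(\bx)$, for every $\bx$, if and only if $\Delta\in\cP(\kappa)$
(Theorems~\ref{thm:conv} and~\ref{thm:ach}). In particular, there is a critical
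exponent $\kappa^*$. The benchmark can be matched when $\kappa>\kappa^*$, and
cannot when $\kappa<\kappa^*$.

Our second result evaluates the region for Hamming distortion on $K$ letters,
with $1-1/K>D_1\ge\dots\ge D_r>0$ (Theorem~\ref{thm:ham}). The region is an
orthant, so the stages need not trade their excess rates against one another.
The critical block length is
\[
\ell^*=\frac{\log n}{\log[K(1-D_r)]}.
\]
For binary sequences and $D_r=1/4$, this is about $1.71\log n$. The choice in
\cite{source} is $0.25\log n$, and the limit for lossless coding is $\log n$.

Our third result concerns which sequences are hardest. With one stage, it is
enough to consider sequences whose blocks are drawn independently and uniformly
from single-letter type classes. We call these and similar sources, defined in
Section~\ref{sec:crit}, \emph{memoryless-type}. With two stages this fails. For
each integer $h\ge5$, we give a two-stage problem with $\kappa^*=2h$ in which
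sequences from every memoryless-type source are matched, with high probability,
already at $\kappa=h+O(\log h)$ (Theorem~\ref{thm:ex}). The hard sequences are
noisy copies of the words of a sparse code. That code offers a cheap first
description which is useless to the second stage.

\subsection{Related work}

\emph{Long blocks in lossless coding.} Ornstein and Weiss \cite{ow} and Marton
and Shields \cite{ms} showed that the empirical $\ell$-block distribution of an
ergodic source of entropy $H$ stops being informative near $\ell=(\log n)/H$.
Gagie \cite{gagie} proved a related threshold for empirical entropy as a
compression benchmark. For lossy coding, Harrison and Kontoyiannis \cite{hk}
studied the consistency of the plug-in rate--distortion function on a fixed
alphabet.

\emph{Universal lossy coding.} Sending a codebook before the data goes back to
Ziv \cite{ziv72}; see also \cite{ceg}. Random codebooks drawn from mixtures
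were developed by Kontoyiannis and Zhang \cite{kz}, and universality in the
distortion measure by Mahmood and Wagner \cite{mw}. Our ensemble combines these
ideas. The block-type benchmark for one stage is from \cite{m23}. Vereshchagin
and Vit\'anyi \cite{vv} treat individual sequences using Kolmogorov complexity
instead.

\emph{Successive refinement.} The region for memoryless sources is due to
Rimoldi \cite{rimoldi}. The cascade of symmetric test channels used in
Section~\ref{sec:ham} is the classical one of Equitz and Cover \cite{ec}. A
finite-state theory for individual sequences appears in \cite{m25}.

\subsection{Why long blocks have a price}

The intuition is as follows. There are $m=n/\ell$ blocks. A decoder that knows
the type can be told any one of them exactly with $\log m\approx\kappa\ell$
bits. A type-aware encoder can use this option on a fraction of the blocks, and
spend the distortion it saves on the others. For a uniform source with
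rate--distortion function $R(\cdot)$, this pays as soon as the point
$(0,\kappa)$ lies below the tangent to $R(\cdot)$ at $D$. Under Hamming
distortion, the tangent meets the rate axis at $\log[K(1-D)]$.

With several stages, a block may be approximated for a while and named exactly
afterwards. A universal code can learn the frequently used approximations, but
not the blocks themselves. At each stage it must decide how many of the learned
approximations to transmit. The price region records this decision.

\subsection{Relation to the results of \cite{source}}

We take the benchmark and the type-free search rule from \cite{source}, and
change the ensemble. Our lower bounds apply to the LZ scheme as to any other
code. We make no further claim about that scheme, and none about search
complexity.

Two steps of \cite{source} do not carry over to our range of $\ell$. Its
converse uses a polynomial bound on the number of types, which holds for fixed
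$\ell$ but not in general for $\ell$ of order $\log n$. Also, the error term in
Ziv's inequality, as given in \cite[eq.~(26)]{m23}, contains a summand of order
$\ell/\log n$. We rely on neither step. Proposition~\ref{prop:bench} shows
separately that $\cR_\ell(\bx)$ keeps its operational meaning for long blocks.

\subsection{Outline}

Section~\ref{sec:setup} gives notation and tools. Section~\ref{sec:price}
defines the price region and proves the converse and direct theorems.
Section~\ref{sec:ham} treats Hamming distortion, and Section~\ref{sec:ex} gives
the two-stage example. Section~\ref{sec:sum} concludes. The tools are proved in
the appendices.

\section{Formulation and Notation Conventions}
\label{sec:setup}

Logarithms are to base 2. The source alphabet $\cX$ has $K$ letters. The
reproduction alphabets $\cY_1,\dots,\cY_r$ are finite, and
$\cY=\cY_1\times\dots\times\cY_r$. Stage $k$ has a level $D_k\ge0$ and a
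distortion measure $d_k:\cX\times\cY_k\to[0,\infty)$, extended additively to
strings. We assume that there are maps $\zeta_k:\cX\to\cY_k$ with
$d_k(a,\zeta_k(a))=0$ for all $a$. These data are fixed, and implied constants
may depend on them.

Let $n=m\ell$. All limits are taken along sequences with $\ell\to\infty$ and
$m\to\infty$. Bold letters denote strings of length $n$, and $x_{[i]}$ is the
$i$th block of $\bx$. Random blocks are written $\sX,\sY,\sB$, and random
letters $X,B,Z$. Superscripts collect stages, as in
$\by^k=(\by_1,\dots,\by_k)$. Inequalities between vectors are coordinatewise.

Put $\cS_k(\bx)=\{\by:d_k(\bx,\by)\le nD_k\}$. A tuple $\by^r$ is
\emph{admissible} for $\bx$ if $\by_k\in\cS_k(\bx)$ for all $k$. A \emph{code}
maps $\bx$ to $r$ binary strings. Its $k$th decoder maps the first $k$ strings
to $\by_k$, and the resulting tuple must be admissible. The \emph{cumulative
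rate} $\rho_k(\bx)$ is the total length of the first $k$ strings, divided by
$n$. Our converses need no prefix or injectivity condition. The codes that we
construct are prefix-free.

The \emph{block type} of a string, or of a tuple of strings, is the empirical
distribution of its $m$ blocks. Its entropy and mutual information are written
$\hat H$ and $\hat I$. The type class $\cT(\cdot)$ is the orbit under
permutations of the blocks. The benchmark of \cite{source}, in cumulative
coordinates, is
\begin{align*}
R_k^*(\bx,\by^r)&=\frac1n\log\frac{|\cT(\bx)|\,|\cT(\by^k)|}{|\cT(\bx,\by^k)|},\\
\cR_\ell(\bx)&=\{R\in\mathbb R^r:R\ge R^*(\bx,\by^r)
\text{ for some admissible }\by^r\}.
\end{align*}
Since $(j/e)^j\le j!\le j^j$, we have $|\cT|\ge e^{-m}2^{m\hat H}$. Together
with the usual bound $|\cT|\le2^{m\hat H}$, this gives
\begin{equation}\label{eq:Rstar}
\Big|R_k^*-\frac{\hat I(\bx;\by^k)}{\ell}\Big|\le\frac3\ell,
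\qquad R_k^*\le\frac{\hat H(\by^k)}{\ell}.
\end{equation}

To avoid confusion with block types, we call the single-letter empirical
distribution of a word of length $\ell$, or of a tuple of such words, its
\emph{composition}. For compositions we use the standard estimates of the
method of types \cite{ck}, which are accurate to factors $\ell^{O(1)}$.

\subsection{A general random-coding tool}

Let $Q$ be a law on $\cY_1^n\times\dots\times\cY_r^n$. A \emph{codebook drawn
from $Q$} is a tree of depth $r$. The children of a node with history
$\bz^{k-1}$ carry independent labels drawn from $Q(\bz_k|\bz^{k-1})$.

We use the type-free search of \cite{source}. Given $\bx$ and thresholds
$t_1,\dots,t_r$, set $\cG_r(\bz^{r-1})=\cS_r(\bx)$ and, for $k<r$,
\[
\cG_k(\bz^{k-1})=\big\{\bz_k\in\cS_k(\bx):
Q[\cG_{k+1}(\bz^k)\,|\,\bz^k]\ge2^{-t_{k+1}}\big\}.
\]
Stage $k$ moves to the first child whose label lies in $\cG_k(\bz^{k-1})$, and
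sends its index in a prefix code for the integers. The decoder does not need
the thresholds. The following lemma is proved in Appendix~\ref{app:tool}. Its
hypothesis involves only the marginals of $Q$, and not its conditionals.

\begin{lemma}[Type-free search]\label{lem:tool}
Suppose that all positive values of $Q$ are at least $2^{-n^2}$. With
probability tending to one, a codebook drawn from $Q$ has the following
property for all $\bx$ and all $a\in\mathbb R^r$. If some law $\nu\ll Q$ gives
probability at least $1/2$ to the set of admissible $\bz^r$ satisfying
\[
\log\frac{\nu(\bz^k)}{Q(\bz^k)}\le a_k,\qquad k=1,\dots,r,
\]
then, for suitable thresholds, the search succeeds with
$n\rho_k(\bx)\le a_k+O(\log n)$ for all $k$.
\end{lemma}

\subsection{The benchmark for long blocks}

The next lemma is a consequence of the strong functional representation lemma
of Li and El Gamal \cite{leg}. It and the proposition after it are proved in
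Appendix~\ref{app:bench}.

\begin{lemma}[From information to entropy]\label{lem:sfrl}
For any random blocks $(\sX,\sY^r)$, there is a channel from $\sX$ to
reproduction blocks $\sB^r$ such that, for all $k$,
\[
\E d_k(\sX,\sB_k)=\E d_k(\sX,\sY_k),\qquad
H(\sB^k)\le I(\sX;\sY^k)+O(\log\ell).
\]
\end{lemma}

\begin{proposition}[The type-aware region]\label{prop:bench}
For each $\bx$ and $R\in\cR_\ell(\bx)$, some code has
$\rho\le R+O(\log n/n)$ throughout $\cT(\bx)$. Conversely, for every code and
every type class, all but a fraction $o(1)$ of its members satisfy
$\rho(\bx)+o(1)\in\cR_\ell(\bx)$. Both $o(1)$ terms are uniform over codes and
type classes.
\end{proposition}

\section{The price region}
\label{sec:price}

\subsection{Profiles and responses}

Fix $\kappa\ge0$. A \emph{profile} $\pi$ consists of
\begin{itemize}
\item an integer $s\in\{0,\dots,r\}$;
\item numbers $0=c_0\le c_1\le\dots\le c_s\le\kappa$;
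\item a law $P$ of letters $(X,B^s)\in\cX\times\cY_1\times\dots\times\cY_s$.
\end{itemize}
For $1\le k\le s$, put $e_k=\E_Pd_k(X,B_k)$. For $k>s$, put $c_k=\kappa$ and
$e_k=0$. A profile summarizes how a type-aware code treats one block. The code
sends $s$ approximations, at cumulative rates $c_1,\dots,c_s$, and then names
the block.

For a test channel $W$ from $(X,B^s)$ to $Z^r\in\cY$, define
\begin{equation}\label{eq:J}
J_k(\pi,W)=\min_{0\le j\le s}\big\{c_j+I(X,B^s;Z^k\,|\,B^j)\big\},
\qquad \bar d_k(\pi,W)=\E d_k(X,Z_k).
\end{equation}
The $j$th term is the cost of sending $j$ learned approximations and then
coding $Z^k$ given them. Note that $j$ may exceed $k$.

A \emph{random profile} takes finitely many values. It is \emph{admissible} if
$\E e_k\le D_k$ for all $k$. A \emph{response} to it is a random test channel,
also with finitely many values, whose law may depend on the profile.

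\begin{definition}
The price region $\cP(\kappa)$ is the set of $\Delta\in\mathbb R^r$ such that
every admissible random profile has a response with
\[
\E J_k\le\E c_k+\Delta_k,\qquad \E\bar d_k\le D_k,\qquad k=1,\dots,r.
\]
\end{definition}

For a given random profile, let $\cC$ be the set of vectors $(\E J,\E\bar d)$
of its responses. It is a weighted sum of convex hulls of compact sets, and so
is compact and convex. By separation, $\Delta\in\cP(\kappa)$ if and only if
\begin{equation}\label{eq:dual}
\E\min_W\sum_{k=1}^r\big[\mu_k(J_k-c_k)+\lambda_k(\bar d_k-D_k)\big]
\le\sum_{k=1}^r\mu_k\Delta_k
\end{equation}
for all admissible random profiles, all $\mu_k>0$ and all $\lambda_k\ge0$. By
Carath\'eodory's theorem, random profiles with $r+2$ values suffice in
\eqref{eq:dual}. Thus all alphabets in the characterization are bounded.

Every $\Delta\in\cP(\kappa)$ is nonnegative. To see this, take $s=r$, $c=0$, a
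constant $X$, and $B_k=\zeta_k(X)$.

\subsection{Converse}

\begin{theorem}[Converse]\label{thm:conv}
Let $\Delta\notin\cP(\kappa)$ and $\limsup(\log m)/\ell\le\kappa$. There are
$R\in\mathbb R^r$, $\epsilon>0$ and, for all large $n$, a random sequence $\bX$
with independent blocks, such that $R\in\cR_\ell(\bX)$ always, while every code
satisfies
\[
\Pr\{\rho_k(\bX)\le R_k+\Delta_k+\epsilon\text{ for all }k\}
\le2^{-\epsilon n/3}.
\]
\end{theorem}

The code may depend on $\ell$, on $R$, and on the law of $\bX$. Permuting
blocks turns one code into another, so the bound also holds after the blocks of
$\bX$ are shuffled uniformly. Hence each code has a type class, with $R$ in its
region, on which it misses $R+\Delta+\epsilon$ for all but an exponentially
small fraction of the sequences.

\begin{proof}
Choose an admissible random profile that has no response as in the definition.
Since $\cC$ is compact, there is an $\epsilon>0$ such that no response
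satisfies
\begin{equation}\label{eq:noresp}
\E J_k\le\E c_k+\Delta_k+3\epsilon,\qquad
\E\bar d_k\le D_k+\epsilon,\qquad k=1,\dots,r.
\end{equation}
Set $R_k=\E c_k+\epsilon$. Constants below may depend on the random profile.

\emph{Step 1: a tree code for each profile.} Fix a value $\pi$ of the profile.
Choose a composition within $O(1/\ell)$ of its law $P$, with support contained
in that of $P$. Let the \emph{reference law} of $(\sX,\sB^s)$ be uniform over
the tuples of words with this composition.

Take a tree of depth $s$ with $N_j=2^{\lceil\ell c_j\rceil}$ nodes at depth
$j$, in which nodes of equal depth have equally many children. Label the
children of a node with history $b^{j-1}$ independently, using the reference
law of $\sB_j$ given $\sB^{j-1}=b^{j-1}$. Once the tree is fixed, a
\emph{$\pi$-block} is generated by choosing a uniform leaf, with history $b^s$,
and drawing $x$ from the reference law given $\sB^s=b^s$.

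For words $z^k$, let $\hat J_k(x,b^s,z^k)$ be the minimum in \eqref{eq:J},
evaluated at the composition of $(x,b^s,z^k)$. We claim that the tree can be
chosen so that
\begin{equation}\label{eq:mgf}
\E\,2^{\ell\hat J_k(x,b^s,z^k)}\le\ell^{O(1)}
\quad\text{for all $k$ and all fixed $z^k$},
\end{equation}
where the expectation is over the generation of a $\pi$-block.

The argument is of the soft-covering kind \cite{wyner}. Fix $k$, $z^k$ and a
composition $\tau$. Let $f_j(b^j)$ be the reference probability, given
$\sB^j=b^j$, that $(\sX,\sB^s,z^k)$ has composition $\tau$. Given $b^j$, the
remaining words are uniform on a conditional type class. Therefore
\[
f_j(b^j)\le F_j:=\ell^{O(1)}\,2^{-\ell I_\tau(X,B^s;Z^k|B^j)}.
\]
Let $A_j$ be the average of $f_j$ over the nodes at depth $j$. Given the labels
at smaller depths, $N_jA_j/F_j$ is a sum of independent variables in $[0,1]$,
with total mean $N_jA_{j-1}/F_j$. Since $e^u\le1+2u$ on $[0,1]$, Markov's
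inequality gives
\[
\Pr\{A_j>2A_{j-1}+\ell^2F_j/N_j\}\le e^{-\ell^2}.
\]
There are only $2^{O(\ell)}$ choices of $(j,k,z^k,\tau)$, so some tree avoids
all these events. For that tree, the probability that a $\pi$-block produces the
composition $\tau$ is
\[
A_s\le2^s\ell^2\sum_{j=0}^s\frac{F_j}{N_j}
\le\ell^{O(1)}\,2^{-\ell\min_j\{c_j+I_\tau(X,B^s;Z^k|B^j)\}}.
\]
Summing over the $\ell^{O(1)}$ compositions proves \eqref{eq:mgf}.

\emph{Step 2: the sequence and its benchmark.} Assign
$\lfloor(1-\ell^{-1/2})m\Pr(\pi)\rfloor$ block positions to each value $\pi$,
and fill them with independent $\pi$-blocks. Fill the remaining $o(m)$
positions with one repeated letter. This defines $\bX$.

On a $\pi$-block, let the $k$th reproduction be $b_k$ if $k\le s$, and
$\zeta_k(x)$ otherwise. Use $\zeta_k$ on the remaining positions. The support
condition makes the distortion of a $\pi$-block at most
$\ell e_k(1+O(1/\ell))$. The factor $1-\ell^{-1/2}$ therefore makes this tuple
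$\by^r$ admissible for large $\ell$.

On the $\pi$-positions, $\by^k$ has at most $N_k$ distinct blocks if $k\le s$,
and at most $m$ otherwise. Both numbers are at most $2^{\ell(c_k+o(1))}$.
Conditioning on the profile assigned to a position gives
$\hat H(\by^k)\le\ell(\E c_k+o(1))$. By \eqref{eq:Rstar},
$R\in\cR_\ell(\bX)$.

\emph{Step 3: a good code would give a forbidden response.} For a fixed
$\bz^k$, let
\[
S_k(\bz^k)=\ell\sum_i\hat J_k\big(x_{[i]},b^s_{[i]},z^k_{[i]}\big).
\]
The sum is over the assigned positions, each with its own profile. By
independence and \eqref{eq:mgf}, $\E2^{S_k}\le\ell^{O(m)}=2^{o(n)}$.

A code has at most $n^{O(1)}2^{n(R_k+\Delta_k+\epsilon)}$ outputs $\bz^k$ of
cumulative rate at most $R_k+\Delta_k+\epsilon$. Apply Markov's inequality to
each of them. Outside an event of probability $2^{-\epsilon n/2+o(n)}$, all
these outputs, for all $k$, satisfy
\begin{equation}\label{eq:S}
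S_k(\bz^k)\le n(R_k+\Delta_k+3\epsilon/2).
\end{equation}

Suppose that, outside this event, the code meets all $r$ rate bounds, with
output $\bz^r$. Define a response as follows. Given $\pi$, pick a uniform
$\pi$-position $i$, and let $W$ be the conditional composition of $z^r_{[i]}$
given $(x_{[i]},b^s_{[i]})$. By uniform continuity of mutual information,
$\E J_k=S_k/n+o(1)$. Since $\bz^r$ is admissible, $\E\bar d_k\le D_k+o(1)$.
With \eqref{eq:S}, this response satisfies \eqref{eq:noresp} for large $n$,
which is a contradiction.
\end{proof}

\subsection{Achievability}

The \emph{noisy-dictionary ensemble} is the law $Q$ on $\cY^n$ generated as
follows.
\begin{enumerate}
\item Choose a divisor $\ell$ of $n$ uniformly. Put $m=n/\ell$ and
$N=\lceil m/\ell\rceil$.
\item Draw a dictionary $\theta$ of $(r+1)N$ independent uniform words from
$\cY^\ell$.
\item Generate the $m$ blocks independently. For each block, choose a uniform
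dictionary entry and a channel from $\cY$ to $\cY$ whose rows are independent
and uniform on the simplex. Pass the entry through this channel, letter by
letter.
\end{enumerate}
This law depends only on $n$ and the reproduction alphabets.

\begin{theorem}[Achievability]\label{thm:ach}
There is a sequence of codebooks drawn from the noisy-dictionary ensemble with
the following property. Let $\Delta\in\cP(\kappa)$ and
$\liminf(\log m)/\ell\ge\kappa$. For every $\bx$ and every
$R\in\cR_\ell(\bx)$, the type-free search with suitable thresholds achieves
\[
\rho_k(\bx)\le R_k+\Delta_k+o(1),\qquad k=1,\dots,r,
\]
uniformly in $\bx$ and $R$. The codebooks do not depend on $\ell$, $\kappa$,
$\Delta$ or $R$.
\end{theorem}

\begin{proof}
Let $Q_\theta$ be the law of one block given $\ell$ and $\theta$. Let
$\theta(b^j)$ be the fraction of dictionary entries whose first $j$ components
are $b^j$. A uniform mixture of memoryless channels is at least
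$(\ell+1)^{-|\cY|^2}$ times any one of them. Hence, for every $j$, $k$, $b^j$
and every single-letter channel $V$,
\begin{equation}\label{eq:mix}
Q_\theta(z^k)\ge(\ell+1)^{-|\cY|^2}\,\theta(b^j)\,V^{\otimes\ell}(z^k|b^j).
\end{equation}
Taking $j=0$ and $V$ uniform shows that $Q_\theta\ge2^{-O(\ell)}$ and
$Q\ge2^{-O(n)}$. We may therefore fix a codebook as in Lemma~\ref{lem:tool}.
For given $\ell$ there are $2^{O(m+\ell)}$ dictionaries, so each of them
satisfies
\begin{equation}\label{eq:dict}
Q(\bz^k)\ge2^{-O(m+\ell)}\prod_{i=1}^mQ_\theta(z^k_{[i]}).
\end{equation}

\emph{Step 1: a dictionary and a random profile.} Let $\by^r$ witness
$R\in\cR_\ell(\bx)$. Apply Lemma~\ref{lem:sfrl} to the block type of
$(\bx,\by^r)$. With $\sX$ a uniformly chosen block of $\bx$, this and
\eqref{eq:Rstar} give $\sB^r$ such that
\[
\E d_k(\sX,\sB_k)\le\ell D_k,\qquad H(\sB^k)\le\ell R_k+O(\log\ell).
\]
Let $p$ be the law of $\sB^r$. For $0\le j\le r$, call $b^j$ \emph{frequent} if
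$p(b^j)\ge\max\{2^{-\ell\kappa},1/N\}$. The empty tuple is frequent. Give each
frequent $b^j$ its own $\lfloor Np(b^j)\rfloor$ dictionary entries, whose first
$j$ components are $b^j$. This uses at most $N$ entries for each $j$. Fill
everything else arbitrarily. Then
\begin{equation}\label{eq:freq}
\theta(b^j)\ge\frac{p(b^j)}{2r+2}\quad\text{for every frequent }b^j.
\end{equation}

Associate a profile with each value $(x,b^r)$ of $(\sX,\sB^r)$. Let $s$ be the
largest index for which $b^s$ is frequent. Put $c_j=-\frac1\ell\log p(b^j)$ for
$j\le s$, and let $P$ be the composition of $(x,b^s)$. The resulting random
profile is admissible. Since $\frac1\ell\log N\ge\kappa-o(1)$, for $k>s$ we
have $c_k=\kappa\le-\frac1\ell\log p(b^k)+o(1)$. Thus
\begin{equation}\label{eq:Ec}
\E c_k\le H(\sB^k)/\ell+o(1)\le R_k+o(1).
\end{equation}

We will show that \emph{every} response to this random profile with
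$\E\bar d_k\le D_k$ for all $k$ leads to
\begin{equation}\label{eq:realize}
\rho_k(\bx)\le\E J_k+o(1),\qquad k=1,\dots,r.
\end{equation}
The theorem then follows from \eqref{eq:Ec} and the definition of
$\cP(\kappa)$.

\emph{Step 2: a product law on reproductions.} Put $\gamma=m^{-1/4}$. Define a
law $\nu_i$ for the $i$th block as follows. With probability $\gamma$, output
$(\zeta_k(x_{[i]}))_{k\le r}$. Otherwise, draw $b^r$ given $\sX=x_{[i]}$, draw
$W$ from the response given the resulting profile, and draw $z^r$ from
$W^{\otimes\ell}(\cdot|x_{[i]},b^s)$. Let $\nu=\prod_i\nu_i$.

Fix $(x_{[i]},b^r,W)$ and $k$. In \eqref{eq:mix}, take $j$ to attain the
minimum in \eqref{eq:J}, and take $V$ to be the law of $Z^k$ given $B^j$. By
\eqref{eq:freq}, the divergence of the resulting law of $z^k$ from $Q_\theta$
is at most
\[
\ell c_j+\ell I(X,B^s;Z^k|B^j)+O(\log\ell)=\ell J_k+O(\log\ell).
\]
The branch of probability $\gamma$ has divergence $O(\ell)$. By convexity of
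divergence,
\begin{equation}\label{eq:KL}
\sum_{i=1}^m\E_{\nu_i}\log\frac{\nu_i(z^k)}{Q_\theta(z^k)}
\le n\,\E J_k+O(m\log\ell+\gamma n).
\end{equation}

\emph{Step 3: concentration.} Under $\nu$, the $m$ logarithms in \eqref{eq:KL}
are independent. Each has second moment $O(\ell^2)$, because
$Q_\theta\ge2^{-O(\ell)}$ and $\nu_i$ is supported on $2^{O(\ell)}$ points. By
Chebyshev's inequality, their sum exceeds its mean by $\gamma n$ with
probability $O(m^{-1/2})$.

The $k$th distortion has mean at most $(1-\gamma)nD_k$. If $D_k>0$, it exceeds
$nD_k$ with probability $O(m^{-1/2})$, again by Chebyshev's inequality. If
$D_k=0$, it vanishes almost surely. By \eqref{eq:dict}, Lemma~\ref{lem:tool}
applies with
\[
a_k=n\,\E J_k+O(m\log\ell+\gamma n+\ell).
\]
This proves \eqref{eq:realize}.
\end{proof}

\subsection{The critical exponent}
\label{sec:crit}

The two theorems imply that $\cP(\kappa)\subseteq\cP(\kappa')$ for
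$\kappa\le\kappa'$: apply both along a sequence with
$(\log m)/\ell\to\kappa'$. Define
\[
\kappa^*=\inf\{\kappa\ge0:0\in\cP(\kappa)\}.
\]
For $\ell\sim(\log n)/\kappa$, the benchmark can be matched universally if
$\kappa>\kappa^*$, and cannot if $\kappa<\kappa^*$. Let $\kappa_k^*$ be the
critical exponent of the one-stage problem $(d_k,D_k)$.

Call a random sequence \emph{memoryless-type} if its blocks are independent and
the law of each block is invariant under permutations of its $\ell$ positions.
This includes memoryless sources, even when their letter distribution changes
from block to block.

\begin{proposition}[One stage, and a general bound]\label{prop:one}
\leavevmode
\begin{enumerate}
\item[(a)] Let $r=1$, and put $d_1(a,*)=0$ for a new symbol $*$. Then
$\cP(\kappa)=[\Delta^*,\infty)$, where
\[
\Delta^*=\sup\big\{R_{X|T}(D_1)-\kappa\Pr(T=*)\big\}.
\]
The supremum is over laws of $(X,T)$ on $\cX\times(\cY_1\cup\{*\})$ with
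$\E d_1(X,T)\le D_1$. Here $R_{X|T}(D_1)$ is the minimum of $I(X;Z|T)$ over
$Z\in\cY_1$ with $\E d_1(X,Z)\le D_1$. Moreover, the sequence in
Theorem~\ref{thm:conv} can be taken to be memoryless-type.
\item[(b)] For every $r$,
$\kappa^*\le\min\{\log K,\ \kappa_1^*+\dots+\kappa_r^*\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Given an admissible random profile, put $T=B_1$ if $s=1$, and $T=*$ if
$s=0$. Use the channel attaining $R_{X|T}(D_1)$ for every value of the profile.
Then $\pi-(X,T)-Z$ is a Markov chain, so $I(X;Z|T,\pi)\le I(X;Z|T)$. Taking
$j=s$ in \eqref{eq:J} gives $\E J_1-\E c_1\le\Delta^*$.

Conversely, given $(X,T)$, associate a profile with each value $t$ of $T$. Let
$X$ have its conditional law given $T=t$. If $t=*$, take $s=0$. Otherwise, take
$s=1$, $c_1=0$ and $B_1\equiv t$. Then $\E c_1=\kappa\Pr(T=*)$. By convexity,
every response meeting the distortion level has $\E J_1\ge R_{X|T}(D_1)$. For
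these profiles, a $\pi$-block is uniform over the words of one composition.

(b) First let $\kappa=\log K$. Given a profile, choose $j\le s$ to minimize
$c_j+H(X|B^j)$. Put $Z^j=B^j$. Draw $(Z_{j+1},\dots,Z_s)$ afresh from the law
of $(B_{j+1},\dots,B_s)$ given $(X,B^j)$. Put $Z_k=\zeta_k(X)$ for $k>s$. Then
$\bar d_k=e_k$ for all $k$, and $J_k\le c_k$ for $k\le j$. By the choice of
$j$,
\begin{align*}
J_k&\le c_j+I(X;B^k|B^j)\le c_k &&\text{for }j<k\le s,\\
J_k&\le c_j+H(X|B^j)\le H(X)\le\kappa &&\text{for }k>s.
\end{align*}
Hence $0\in\cP(\log K)$.

Now take $\kappa_k>\kappa_k^*$ and $\kappa=\sum_k\kappa_k$, and fix an
admissible random profile. For each of its values, choose $j\in\{0,\dots,r\}$
to minimize $c_j-\sum_{i\le j}\kappa_i$. This expression is zero at $j=0$ and
nonnegative for $j>s$, so we may take $j\le s$. Put $T_k=B_k$ for $k\le j$, and
$T_k=*$ otherwise.

By (a), there is a channel from $(X,T_k)$ to $Z_k$ that meets the level $D_k$
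and has $I(X;Z_k|T_k)\le\kappa_k\Pr(j<k)$. Use these $r$ channels
independently. Taking the index $\min\{j,k\}$ in \eqref{eq:J} gives
\[
\E J_k\le\E c_{\min\{j,k\}}+\sum_{i\le k}I(X;Z_i|T_i)
\le\E\Big[c_{\min\{j,k\}}+\sum_{j<i\le k}\kappa_i\Big]\le\E c_k,
\]
where the last inequality holds by the choice of $j$.
\end{proof}

\section{Hamming distortion}
\label{sec:ham}

Let $\cX=\cY_k=\mathbb Z_K$, with Hamming distortion at every stage. Write
$\mathrm{kl}(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$. For
$0<\kappa<\log K$, put
\[
\bar D=1-\frac{2^\kappa}{K},\qquad
\delta(D)=\begin{cases}\mathrm{kl}(D\|\bar D),&D<\bar D,\\
0,&D\ge\bar D.\end{cases}
\]

\begin{theorem}[The price under Hamming distortion]\label{thm:ham}
If $1-1/K>D_1\ge\dots\ge D_r>0$ and $0<\kappa<\log K$, then
\[
\cP(\kappa)=\{\Delta:\Delta_k\ge\delta(D_k)\text{ for all }k\}.
\]
Consequently, $\kappa^*=\log[K(1-D_r)]$.
\end{theorem}

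The difficulty is to attain all $r$ bounds together. Correcting each stage
separately, as in Proposition~\ref{prop:one}(b), would charge every correction
to all later stages.

\begin{proof}
For $\sigma\ge0$, define
\[
C(\sigma)=1+(K-1)2^{-\sigma},\qquad g(\sigma)=\log\frac K{C(\sigma)}.
\]
The function $g$ is increasing and concave, with $g(0)=0$ and $g'=1-1/C$. Let
$\sigma_*$ solve $g(\sigma_*)=\kappa$. Then $g'(\sigma_*)=\bar D$ and
$\sigma_*=\log[(K-1)(1-\bar D)/\bar D]$.

The rate--distortion function of the uniform source is
$R_u(D)=\sup_{\sigma\ge0}[g(\sigma)-\sigma D]$. For $D\le1-1/K$, it equals
$\log K-h_2(D)-D\log(K-1)$, where $h_2$ is the binary entropy. Substitution
gives
\begin{equation}\label{eq:tangent}
\delta(D)=R_u(D)-(\kappa-\sigma_*D)\qquad\text{for }D\le\bar D.
\end{equation}
For $D\ge\bar D$, the function $g(\sigma)-\sigma D$ is nonincreasing on
$[\sigma_*,\infty)$. So for all $D$ and $\sigma$, with
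$\sigma'=\min\{\sigma,\sigma_*\}$,
\begin{equation}\label{eq:clip}
[g(\sigma)-\sigma D]-[g(\sigma')-\sigma'D]\le\delta(D).
\end{equation}

\emph{Step 1: necessity.} Since $\Delta\ge0$ always, we need only consider a
stage $k$ with $D_k<\bar D$. We mix two profiles, both with $X$ uniform. The
first has probability $D_k/\bar D$. It has $s=k$, and $B_1=\dots=B_k$ is the
output of the symmetric channel with input $X$ and error probability $\bar D$.
Its costs are
\[
c_1=\dots=c_k=I(X;B_1)=\kappa-\sigma_*\bar D.
\]
The second has $s=0$. The mixture is admissible, and
$\E c_k=\kappa-\sigma_*D_k$.

In both profiles, $c_j=I(X;B^j)$ for $j\le s$. Hence
$J_k\ge I(X;Z_k)\ge R_u(\bar d_k)$. By convexity, a response meeting the
distortion levels has $\E J_k\ge R_u(D_k)$. Now \eqref{eq:tangent} gives
$\Delta_k\ge\delta(D_k)$.

It remains to verify \eqref{eq:dual} with $\Delta_k=\delta(D_k)$. Fix $\mu>0$
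and $\lambda\ge0$.

\emph{Step 2: ordering the slopes.} As in isotonic regression \cite{bbbb}, take
the greatest convex minorant of the points
$(\sum_{i\le k}\mu_i,\sum_{i\le k}\lambda_i)$, $0\le k\le r$. Let
$0\le\sigma_1\le\dots\le\sigma_r$ be its slopes on the successive intervals.
The numbers $G_k=\sum_{i\le k}(\lambda_i-\mu_i\sigma_i)$ are nonnegative. They
vanish if $k=r$ or $\sigma_k<\sigma_{k+1}$.

Consider a test channel with $Z_k=Z_{k+1}$ whenever $\sigma_k=\sigma_{k+1}$.
Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_k(\lambda_k-\mu_k\sigma_k)(\bar d_k-D_k)
=\sum_{k<r}G_k(D_{k+1}-D_k)\le0.
\end{equation}

\emph{Step 3: a test channel for each profile.} Fix a profile. Put
$\sigma_k'=\min\{\sigma_k,\sigma_*\}$ and
\[
a_k=c_k+\sigma_k'e_k-g(\sigma_k').
\]
Also put $\sigma_0'=0$, $a_0=0$ and $B_0\equiv0$. We construct a test channel
of the kind considered in Step~2 such that
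\begin{equation}\label{eq:goal}
J_k+\sigma_k\bar d_k\le a_k+g(\sigma_k),\qquad k=1,\dots,r.
\end{equation}
For $k>s$ we have $a_k=\kappa-g(\sigma_k')\ge0$. So the minimum of
$a_0,\dots,a_r$ is attained at some $j\le s$. Call stage $k$ \emph{early} if
$\sigma_k<\sigma_j'$, and \emph{late} otherwise.

An early stage has $k<j$ and $\sigma_k'=\sigma_k$. For such a stage, put
$Z_k=B_i$, where $i$ is the first minimizer of $a_i$ among the stages with
$\sigma_i=\sigma_k$. Then $Z^k$ is a function of $B^i$, so $J_k\le c_i$. Thus
$J_k+\sigma_k\bar d_k\le a_i+g(\sigma_k)$, and \eqref{eq:goal} holds.

All late stages refine $B_j$. On $\mathbb Z_K$, let
$\Gamma_\sigma(u)=2^{-\sigma\mathbf1\{u\ne0\}}/C(\sigma)$. This law is a
mixture of the point mass at zero and the uniform law, and the weight of the
point mass increases with $\sigma$. Convolving two such mixtures multiplies
their weights. Using partial sums of independent increments, we can therefore
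construct a variable $U\sim\Gamma_{\sigma_j'}$ and variables $V_k$, for late
$k$, with the following properties. The difference $U-V_k$ has law
$\Gamma_{\sigma_k}$ and is independent of
$V^k=(V_i:i\le k,\ i\text{ late})$. Also, $V_k=V_{k+1}$ if
$\sigma_k=\sigma_{k+1}$. By Bayes' rule, on the support,
\begin{equation}\label{eq:bayes}
\log\frac{\Pr(v^k|u)}{\Pr(v^k)}+\sigma_k\mathbf1\{u\ne v_k\}
=\sigma_j'\mathbf1\{u\ne0\}+g(\sigma_k)-g(\sigma_j').
\end{equation}

Feed $X-B_j$ into the channel from $U$ to $(V_k)$, and put $Z_k=B_j+V_k$. The
early outputs are functions of $B^j$. Hence, whatever the law of $X-B_j$, the
mean of the first term in \eqref{eq:bayes} is at least $I(X,B^s;Z^k|B^j)$.
Taking expectations in \eqref{eq:bayes} and adding $c_j$ gives
$J_k+\sigma_k\bar d_k\le a_j+g(\sigma_k)$. Since $a_j\le a_k$, this proves
\eqref{eq:goal}.

\emph{Step 4: summing over stages.} By \eqref{eq:abel}, \eqref{eq:goal} and
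\eqref{eq:clip},
\[
\sum_k\big[\mu_k(J_k-c_k)+\lambda_k(\bar d_k-D_k)\big]
\le\sum_k\mu_k\big[\sigma_k'(e_k-D_k)+\delta(D_k)\big].
\]
The slopes do not depend on the profile. Averaging over an admissible random
profile therefore gives \eqref{eq:dual}.

Finally, all the $\delta(D_k)$ vanish exactly when $D_r\ge\bar D$, that is,
when $\kappa\ge\log[K(1-D_r)]$.
\end{proof}

\section{Memoryless-type sequences are not the worst case}
\label{sec:ex}

By Proposition~\ref{prop:one}(a), the tree codes of Theorem~\ref{thm:conv} are
unnecessary for one stage. We now show that, for two stages, they can change
even the critical exponent.

Fix an integer $h\ge5$. Put $q=2^h$ and $M_j=q^{2(h-j)}$ for $0\le j\le h$. The
source alphabet consists of $q$ disjoint \emph{classes} of $M_0$ letters each.
A \emph{list of level $j$} is a set that meets at most $2^j$ classes and
contains at most $M_j$ letters of each. Thus a class is a list of level $0$. A
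\emph{transversal}, which has one letter from each class, is a list of level
$h$. No list has more than $M_0$ letters.

Stage 1 must output a list, of any level, containing the source letter. Stage 2
must output the class of that letter. Formally, $\cY_1$ is the set of lists,
$\cY_2$ is the set of classes, $d_k(a,y)=\mathbf1\{a\notin y\}$, and
$D_1=D_2=0$. Put
\[
\kappa_0=h+\log(2h+3)+1,
\]
which is less than $2h$.

\begin{theorem}[A two-stage separation]\label{thm:ex}
In this problem, $\kappa_1^*=\kappa_2^*=h$ and $\kappa^*=2h$. However, suppose
that $\liminf(\log m)/\ell\ge\kappa_0$ and that $\bX$ is memoryless-type. Then,
with probability tending to one, the codebook of Theorem~\ref{thm:ach} attains
every point of $\cR_\ell(\bX)$ up to $o(1)$.
\end{theorem}

In particular, the sum in Proposition~\ref{prop:one}(b) can be attained. The
second assertion rests on the fact that every memoryless source has an optimal
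first description that is cheap to refine.

\begin{lemma}[Refining an optimal list]\label{lem:list}
For every law $P$ of $X$, there is a zero-distortion channel from $X$ to
$(Z_1,Z_2)$ that minimizes $I(X;Z_1)$ among zero-distortion channels and has
$I(X;Z_1,Z_2)\le\kappa_0$.
\end{lemma}

\begin{proof}
For a law $\omega$ on lists, let $w(a)=\omega\{y:a\in y\}$. Choose $\omega$ to
minimize $\E\log(1/w(X))$. If $B$ is any random list containing $X$, then
$I(X;B)$ is at least this objective evaluated at the law of $B$. Draw $Z_1$
from $\omega$, conditioned on containing $X$. Then
$I(X;Z_1)\le\E\log(1/w(X))$, so $Z_1$ is optimal.

Let $Z_2$ be the class of $X$, and let $L$ be the least level of $Z_1$. Since
$Z_1$ meets at most $2^L$ classes,
\begin{equation}\label{eq:total}
I(X;Z_1,Z_2)\le\E\log\frac{2^L}{w(X)}.
\end{equation}

Put $f=P/w$ on the support of $P$ and $f=0$ elsewhere, and regard $f$ as a
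measure. Differentiating the objective as $\omega$ moves toward a point mass
shows that $f(y)\le1$ for every list $y$. Also,
\[
\Pr(X=a,Z_1=y)=\omega(y)f(a)\mathbf1\{a\in y\}.
\]

Let $A_0=\cX$ and $A_j=\{a:f(a)\ge1/M_{j-1}\}$ for $j\ge1$. Each class has
$f$-mass at most one. So $f(A_0)\le q$, and $A_j$ has at most $M_{j-1}$ letters
in each class. For $j\ge1$, it follows that $A_j$ is a union of $q/2^{j-1}$
lists of level $j-1$. Hence $2^jf(A_j)\le2q$ for every $j$.

For $j\ge1$, the letters outside $A_j$ in a list of level $j$ have $f$-mass at
most $2^jM_j/M_{j-1}\le1/q$. Hence $\Pr(X\notin A_L)\le1/q$. With
$L'=L\cdot\mathbf1\{X\in A_L\}$, we obtain $\E(L-L')\le h/q\le1$ and
\[
\E\frac{2^{L'}}{w(X)}\le f(\cX)+\sum_{j=0}^h2^jf(A_j)\le q(2h+3).
\]
Jensen's inequality and \eqref{eq:total} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
\emph{Step 1: the one-stage exponents.} At level zero,
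Proposition~\ref{prop:one}(a) shows that $\kappa_k^*$ is the largest
zero-distortion rate of a memoryless source. Naming the class costs at most $h$
bits and serves either stage. The uniform source needs $h$ bits, because every
list contains at most a fraction $1/q$ of the alphabet. So
$\kappa_1^*=\kappa_2^*=h$, and Proposition~\ref{prop:one}(b) gives
$\kappa^*\le2h$.

\emph{Step 2: a hard profile.} Let $h<\kappa<2h$, and choose $c$ with
$\kappa-h<c<h$. Take the profile with $s=1$ and $c_1=c$ in which $B_1$ is a
uniform transversal and $X$ is uniform in $B_1$. It is admissible, and $X$ is
uniform on $\cX$. Every zero-distortion test channel therefore has
\[
J_1\ge\min\{h,\ c+I(X;Z_1|B_1)\}\ge c.
\]
So a zero-distortion response with $\E J_1\le c$ uses only channels with
$I(X;Z_1|B_1)=0$. For such a channel, $Z_1$ must contain all of $B_1$. It then
meets every class, so it has level $h$ and equals $B_1$. Consequently,
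\[
J_2=\min\{H(B_1)+h,\ c+h\}=c+h>\kappa=c_2.
\]
Thus $0\notin\cP(\kappa)$, and $\kappa^*=2h$.

\emph{Step 3: memoryless-type sequences.} Carry out Step~1 of the proof of
Theorem~\ref{thm:ach} with $\kappa=\kappa_0$. All resulting profiles have
$e_1=e_2=0$. Respond as follows.
\begin{itemize}
\item If $s=2$, take $Z^2=B^2$. Then $J_k\le c_k$.
\item If $s=0$, output the class at both stages. Then $J_k\le h\le c_k$.
\item If $s=1$, use Lemma~\ref{lem:list}. Then $J_1\le I(X;B_1)$ and
$J_2\le\kappa_0=c_2$.
\end{itemize}
By \eqref{eq:Ec} and \eqref{eq:realize}, it suffices to prove that
\[
\Xi:=\E\big[\mathbf1\{s=1\}\,(I(X;B_1)-c_1)_+\big]=o(1),
\]
where the expectation is over the random profile.

Let $\tilde I(x;b)$ be the mutual information of the composition of $(x,b)$.
Define
\[
\Psi_\theta(x)=\sum_{b\in\cY_1^\ell}\theta(b)\,2^{\ell\tilde I(x;b)}\ \ge1.
\]
By \eqref{eq:freq}, $\Xi\le\frac1n\sum_i\log[6\Psi_\theta(x_{[i]})]$.

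If the law of a block $\sX$ is permutation invariant, then for fixed $b$ the
pair $(\sX,b)$ has composition $\tau$ with probability at most
$\ell^{O(1)}2^{-\ell I_\tau(X;B)}$. Hence $\E\Psi_\theta(\sX)\le\ell^{O(1)}$
for each fixed $\theta$. For a memoryless-type sequence, the product of
$\Psi_\theta$ over the blocks thus has mean at most $\ell^{O(m)}$.

Apply Markov's inequality to each of the $2^{O(m+\ell)}$ dictionaries. With
probability at least $1-2^{-m}$, all of them satisfy
\[
\sum_i\log\Psi_\theta(x_{[i]})=O(m\log\ell+\ell)=o(n).
\]
On this event, $\Xi=o(1)$ for all $R\in\cR_\ell(\bx)$ simultaneously.
\end{proof}

\section{Summary and Conclusion}
\label{sec:sum}

Under the assumptions of Section~\ref{sec:setup}, the block-type benchmark of
\cite{source} can be matched universally for block lengths up to about
$(\log n)/\kappa^*$, and no further. At every logarithmic block length, the
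unavoidable excess rates are given by the region $\cP(\kappa)$, and one
ensemble attains all of its points. Under Hamming distortion, the price at each
stage depends on the distortion levels only through that stage's own level. For
other measures, the critical exponents of the stages can add, and
memoryless-type sequences can miss almost all of this increase. These results
are first-order. We have not determined how fast the excess rate vanishes below
the critical length, or what happens when $r$ grows with $n$.

\appendix

\section{Proof of the type-free search lemma}
\label{app:tool}

\begin{proof}[Proof of Lemma~\ref{lem:tool}]
\emph{One codebook for all thresholds.} Call $t\in\{0,\dots,2n^2\}^r$
\emph{feasible} for $\bx$ if $Q[\cG_1]\ge2^{-t_1}$. For feasible $t$, each
child examined at stage $k$ is accepted with probability at least $2^{-t_k}$,
independently given the earlier stages. So the first $n^22^{t_k}$ children all
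fail with probability at most $e^{-n^2}$.

Take a union bound over the at most $rK^n(2n^2+1)^r$ triples $(k,\bx,t)$. With
probability tending to one, no such failure occurs. An index $i$ can be encoded
with $\log i+2\log\log(2i)+O(1)$ bits. Thus, for every $\bx$ and every feasible
$t$, stage $k$ uses at most $t_k+O(\log n)$ bits.

\emph{Finding feasible thresholds.} Given $\nu$, put
\[
\xi_k=\log\frac{\nu(\bz_k|\bz^{k-1})}{Q(\bz_k|\bz^{k-1})}.
\]
On the support of $\nu$, we have $\xi_k\le n^2$. Also $\E_\nu2^{-\xi_k}\le1$,
so $\nu\{\xi_k<-\log(4r)\}\le1/(4r)$. Remove these $r$ events from the set in
the hypothesis. What remains has probability at least $1/4$.

By the pigeonhole principle, it has a subset $A$, with
$\nu(A)\ge\eta:=\frac14(2n^2)^{-r}$, on which each $\lceil\xi_k\rceil$ takes a
constant value $u_k$. By the chain rule, $u_1+\dots+u_k\le a_k+k$. Set
\[
t_k=u_k+\lceil\log(2^r/\eta)\rceil.
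\]
For large $n$, these integers lie in $\{0,\dots,2n^2\}$.

Call $\bz^k$ \emph{good} if $\nu(\bz^k)>0$ and $\nu(A|\bz^k)\ge\eta2^{-k}$. The
empty history is good. If $\bz^{k-1}$ is good, its extensions that are not good
contribute at most $\eta2^{-k}$ to $\nu(A|\bz^{k-1})$. Its good extensions
therefore have conditional $\nu$-probability at least $\eta2^{-k}$.

Every good $\bz^k$ extends to a member of $A$, so $\bz_k\in\cS_k(\bx)$ and
$\xi_k\le u_k$. Hence the good extensions of a good $\bz^{k-1}$ have
conditional $Q$-probability at least $\eta2^{-k-u_k}\ge2^{-t_k}$. Backward
induction on $k$ shows that they belong to $\cG_k(\bz^{k-1})$. So $t$ is
feasible, and $t_1+\dots+t_k\le a_k+O(\log n)$.
\end{proof}

\section{Proofs for the long-block benchmark}
\label{app:bench}

We use \cite[Theorem~1]{leg} in the following form. For finite-valued $(U,V)$,
there is a finite-valued $\Omega$, independent of $U$, such that $V$ can be
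represented as a function of $(U,\Omega)$ and
\[
H(V|\Omega)\le I(U;V)+\log(I(U;V)+1)+4.
\]

\begin{proof}[Proof of Lemma~\ref{lem:sfrl}]
We follow the applications in \cite{leg}. For each $k$ and each history
$y^{k-1}$, apply the quoted theorem to the conditional law of $(\sX,\sY_k)$
given $\sY^{k-1}=y^{k-1}$. Take all the auxiliary variables to be independent
of one another and of $\sX$, and let $\Omega$ be their collection. Generating
$\sY_1,\dots,\sY_r$ in turn reproduces the given joint law, and makes $\sY^r$ a
function of $(\sX,\Omega)$. By the chain rule,
\[
H(\sY^k|\Omega)\le I(\sX;\sY^k)+k\,[\log(\ell\log K+1)+4].
\]
By Carath\'eodory's theorem, we can replace the law of $\Omega$ by one with at
most $2r+1$ values while preserving these $r$ conditional entropies and the $r$
mean distortions. Let $\sB^r$ be the resulting output. Then
$H(\sB^k)\le H(\sB^k|\Omega)+\log(2r+1)$.
\end{proof}

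\begin{proof}[Proof of Proposition~\ref{prop:bench}]
\emph{Direct part.} This is the type-class construction of \cite{source}. Let
$\by^r$ witness $R$, and let $Q$ be uniform on $\cT(\by^r)$. For
$\bx'\in\cT(\bx)$, let $\nu$ be uniform on
$\{\bz^r:(\bx',\bz^r)\in\cT(\bx,\by^r)\}$. On the support of $\nu$, symmetry
gives $\nu(\bz^k)/Q(\bz^k)=2^{nR_k^*}$. Apply Lemma~\ref{lem:tool}. Sequences
outside $\cT(\bx)$ are flagged and sent losslessly.

\emph{Converse part.} Fix a code and a type class $\cT$. Group the members of
$\cT$ by the integers $L_k=\min\{n\rho_k(\bx),n^2\}$, $k=1,\dots,r$. There are
$n^{O(1)}$ groups. Discard those with fewer than $2^{-\sqrt n}|\cT|$ members.
This removes a fraction $o(1)$ of $\cT$.

Let $\bX$ be uniform on a remaining group, with reproductions $\bY^r$. Then
$H(\bY^k)\le L_k+O(\log n)$. Let $(\sX,\sY^r)$ be their blocks at an
independent uniform position. The law of $\sX$ is exactly the block type of
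$\cT$. Therefore
\[
H(\bY^k)\ge H(\bX)-mH(\sX|\sY^k)\ge mI(\sX;\sY^k)-m\log e-\sqrt n.
\]
Lemma~\ref{lem:sfrl} now gives a channel from $\sX$ to $\sB^r$ with
$\E d_k(\sX,\sB_k)\le\ell D_k$ and $mH(\sB^k)\le L_k+o(n)$.

Fix any $\bx$ in the group. Generate $\by^r$ by applying this channel
independently to its blocks, except that each block uses the maps $\zeta_k$
instead with probability $m^{-1/4}$. Let $p_k$ be the equal mixture of the law
of $\sB^k$ and the uniform law. Then
\[
m\hat H(\by^k)\le-\sum_i\log p_k(y^k_{[i]}).
\]
The right side is a sum of independent terms of size $O(\ell)$, with mean at
most $mH(\sB^k)+o(n)$. Apply Chebyshev's inequality as in Step~3 of the proof
of Theorem~\ref{thm:ach}. Some outcome $\by^r$ is admissible and has
$m\hat H(\by^k)\le L_k+o(n)$ for all $k$. By \eqref{eq:Rstar},
$\rho(\bx)+o(1)\in\cR_\ell(\bx)$.
\end{proof}

\end{document}
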